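# What Is Dynamite Worth?

Claude

*Autonomous unpublished manuscript*

### A Square Law for New Moves in Random Rock-Paper-Scissors

**Abstract.** We determine what exclusive access to a new move is worth when Rock-Paper-Scissors has $n$ moves and fair coins decide the matchups. The new move has independent bounded payoffs, with standard deviation $\sigma$ of constant order and mean at most $n^{-\tau}$ in size, for a fixed $\tau>0$. If it earns $e>0$ against the old equilibrium, then to leading order it is played with probability $\sqrt{2/n}\,e/\sigma^2$ and is worth $e^2/(\sigma^2\sqrt{2n})$. The values of several such moves add, and the best fee per use collects half of a move's value. For a shared win-or-lose move with mean $O(n^{-1/2})$, we also find the limit law of the number of old moves that become unplayable.

## 1 Introduction

A player who is offered a fourth throw in Rock-Paper-Scissors can work out its price with a small linear program. A competitor with thousands of options needs a rule. Lohn [1] proposed the extra throw, Dynamite, as a model of a disruptive technology. He solved a family of games in which each old move beats one other, and found that Dynamite is worth little, is seldom played, and displaces moves that it does not dominate. He asked how value should be assigned if usage is a poor guide. For many-to-many games, where each move beats many others, he gave an example but no solution.

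We give a rule for typical many-to-many games. These are random tournaments, and their optimal strategy is unique [2]. Its support is a uniformly random odd set, as shown by Fisher and Reeves [3] and in greater generality by Brandl [4]. Those results do not say what a move is worth.

The closest results on value concern matrices with independent entries. Cosson and Massoulié [5] showed that $\lambda\sqrt n$ extra moves in a Gaussian game are worth order $\lambda/n$, with fluctuations of order $1/n$. Zhou [6] found the Gaussian limit of the square game's value on the $1/n$ scale, and the half-normal profile of its optimal weights. One ordinary move turns out to be worth order $n^{-3/2}$, which is below that resolution. Both papers also use Gordon's comparison inequality, which does not apply to a skew-symmetric matrix. In ecology, non-rigorous cavity calculations predict that an invader's abundance is proportional to its initial fitness, and that communities can be very sensitive to one invader [7, 8].

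Our argument rests on a cancellation. If the two players put weights of equal Euclidean length on new moves, their indirect effects on the old game offset each other (Proposition C.2). The value then follows from the Cauchy–Schwarz inequality, in a step resembling the end of the Gaussian argument in [5]. Most of the work is to prove the cancellation for $\pm1$ payoffs.

### 1.1 Summary of Results

Call a new move's payoff against the old equilibrium its *edge*. The following hold to leading order in a random tournament, for new moves with independent bounded payoffs and polynomially small mean.

- Usage is linear in the positive part of the edge, and value is quadratic in it.
- Value is half of usage times edge, so usage does reveal value once it is interpreted correctly.
- The values of new moves add, even for polynomially many moves divided between the players.
- A seller who charges per use can collect half of the value, and no more.
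- For a shared win-or-lose move with mean $O(n^{-1/2})$, the edge also determines how many old moves become unplayable.

## 2 Dynamite in a Random Many-to-Many Game

The old game is an $n\times n$ skew-symmetric matrix $A$ with independent fair signs above the diagonal. We add $d$ Dynamites. Against old move $j$, Dynamite $i$ earns
$$\mu_i+\sigma_i a_{ij}.$$
Fix constants $C\ge1$ and $\tau>0$, and assume the following.

1. The $a_{ij}$ are independent of each other and of $A$, with mean $0$, variance $1$ and $|a_{ij}|\le C$. The $\sigma_i$ are nonrandom and lie in $[1/C,C]$.
2. There is a nonrandom $H\le n^{1/2-\tau}$ with $d+n\sum_i\mu_i^2\le H^2$. The $\mu_i$ may depend on the sample.
3. The payoffs between Dynamites form a skew-symmetric matrix of operator norm at most $n^{1/2-\tau}$.

The row player holds a set $\mathcal R$ of Dynamites and the column player holds a set $\mathcal C$. These sets may overlap, and both players keep all old moves. Write $\mathrm{val}$ for the value to the row player, and $e_i$ for the edge of Dynamite $i$.

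A Dynamite is *ordinary* if its payoffs are independent fair signs. We write $x^\pm=\max(\pm x,0)$, and $o_P$ and $O_P$ denote orders in probability as $n\to\infty$.

## 3 Dynamite Denial

### 3.1 The Square Law

**Theorem 1.** *Under assumptions 1–3,*
$$\mathrm{val}=\frac1{\sqrt{2n}}\left[\sum_{i\in\mathcal R}\Big(\frac{e_i^+}{\sigma_i}\Big)^2-\sum_{i\in\mathcal C}\Big(\frac{e_i^+}{\sigma_i}\Big)^2\right]+o_P\big(H^2n^{-3/2}\big).$$
*For any choice of optimal row strategy, the probabilities $\omega_i$ of playing the Dynamites satisfy*
$$\sum_{i\in\mathcal R}\Big(\omega_i-\sqrt{\frac2n}\,\frac{e_i^+}{\sigma_i^2}\Big)^2=o_P\big(H^2n^{-2}\big).$$
*The same holds for the column player.*

The proof is in Appendix D. For example, let one exclusive Dynamite win each matchup with probability $\alpha$, lose with probability $\beta$, and otherwise draw. Suppose that $\alpha+\beta$ is bounded below and $n^{-1/2}\ll\alpha-\beta\le n^{-\tau}$. Then its edge is asymptotic to $\alpha-\beta$, and
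$$\mathrm{val}=(1+o_P(1))\,\frac{(\alpha-\beta)^2}{(\alpha+\beta)\sqrt{2n}}.$$
Trading equal numbers of wins and losses for draws therefore makes a move more valuable. The opponent has less variation to exploit.

### 3.2 Usage Rates and Pricing

Suppose that the holder of a single exclusive Dynamite pays a fee $f\ge0$ each time it is played. The fee is subtracted from that row of the zero-sum game. The seller's revenue is $f$ times the resulting usage.

**Corollary 2.** *Under assumptions 1–3, the supremum of the revenue over all fees is $\frac12\mathrm{val}+o_P(H^2n^{-3/2})$, where $\mathrm{val}$ is the value without a fee. The fee $e^+/2$ achieves this.*

*Proof.* A fee above $e^+$ makes Dynamite lose against the old equilibrium, so it is not played. Any smaller fee, even one that depends on the sample, replaces $\mu$ by $\mu-f=O_P(H/\sqrt n)$. Theorem 1 gives revenue $\sqrt{2/n}\,f(e^+-f)/\sigma^2+o_P(H^2n^{-3/2})$. Maximize over $f$. ∎

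## 4 Dynamite vs Lesser Dynamite

**Corollary 3.** *Let $Z$ be standard normal.*

*(a) For one exclusive ordinary move, $(n^{3/2}\mathrm{val},\,n\omega)$ converges in law to $\big(\frac{\pi}{\sqrt2}(Z^+)^2,\ \sqrt{2\pi}\,Z^+\big)$.*

*(b) If one player alone holds $d$ ordinary moves, with $d\to\infty$ and $d\le n^{1-2\tau}$, then $\mathrm{val}=(1+o_P(1))\,\pi d/(2\sqrt2\,n^{3/2})$.*

*(c) If each player has one exclusive ordinary move, the probability that the move with fewer wins gives its holder a strict advantage tends to*
$$\frac38-\frac1{2\pi}\Big(\arcsin\frac1{\sqrt\pi}+\arcsin\frac1{\sqrt{2\pi}}\Big)\approx0.214.$$

The proof is also in Appendix D. Part (c) shows that the reversal exhibited in [1], where the narrower technology is the better one, is common.

## 5 Unplayable Moves

The usage law also holds inside the old game, even for moves that are barely played. Let $u$ be the old optimal strategy scaled to Euclidean length one. Let $u^{(j)}$ be the same vector for the game without move $j$. Define the *score* of $j$ as $h_j=\sum_kA_{jk}u^{(j)}_k$.

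**Theorem 4.** *There are $\varepsilon_n\to0$ such that, with probability tending to one, every move satisfies*
$$\big|\sqrt n\,u_j-\sqrt2\,h_j^+\big|\le\varepsilon_nh_j^++n^{-0.34}.$$
*Moreover $n^{-1/2}\sum_ju_j\to1/\sqrt\pi$ in probability.*

This precision is enough to count the moves that Dynamite displaces.

**Theorem 5.** *Give both players one Dynamite that wins each matchup independently with probability $(1+\mu)/2$ and otherwise loses, where $\mu=O(n^{-1/2})$ is nonrandom. The number of old moves that leave the optimal support is*
$$\frac{3^{1/3}}{2\pi}\,n\,(e^+)^{2/3}+o_P(n^{2/3}).$$
*The same formula counts the old moves that enter it. For an ordinary move, either count divided by $n^{2/3}$ converges in law to $\frac12(3/\pi^2)^{1/3}(Z^+)^{2/3}$.*

The proof is in Appendix E. With probability tending to one, no move in this game dominates another, so all of this obsolescence is strategic.

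## 6 Conclusions

In the range studied here, a move's edge and payoff variance determine its usage, its value and its best price. A successful ordinary move is worth order $n^{-3/2}$ and is played with probability of order $1/n$, yet sharing it displaces order $n^{2/3}$ incumbents.

Our results do not cover a Dynamite whose mean payoff stays bounded away from zero, such as one with a single counter. We expect the square law to need corrections there.

## Appendix A: The Old Game

An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le n^\eta Y$ is overwhelming for every $\eta>0$. A bound asserted for all members of a family holds on one such event. The constant $\eta$ may always be taken as small as needed. The letter $a$ denotes a fresh uniform sign vector.

Let $S$ be the support of $u$, and put
$$M=A/\sqrt n,\qquad p=\sqrt n\,u,\qquad \Sigma=\mathbf 1\cdot p,\qquad q=-Mp.$$
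We write $M_T$ for a principal submatrix. The first lemma is the sign-switching argument of [3, 4].

**Lemma A.1.** *Let $\tilde A$ be a random tournament and $S$ an independent uniform odd set. There is a diagonal sign matrix $D$, with $D_S$ determined by $\tilde A_S$, such that $A=D\tilde AD$ is a random tournament whose unique optimal strategy has support $S$. Also $q_j>0$ off $S$.*

*Proof.* Principal Pfaffians of even order are odd integers. So the kernel of $\tilde A_S$ is spanned by a vector $\tilde u$ with odd entries, and $(\tilde A\tilde u)_j$ is odd off $S$. Take $D_j=\operatorname{sign}\tilde u_j$ on $S$ and $D_j=-\operatorname{sign}(\tilde A\tilde u)_j$ off $S$. Then $u\propto D\tilde u$ is optimal for $A$.

If $x$ is also optimal, the identity $x^TAu+u^TAx=0$ forces $x$ to lie in the kernel of $A_S$. This proves uniqueness. The $2^{n-1}$ odd sets therefore correspond bijectively to the $2^{n-1}$ matrices $D\tilde AD$, and $A$ is uniform. ∎

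Thus $n/3\le|S|\le2n/3$ is overwhelming, and $M_S$ is an unconditioned matrix up to conjugation by signs. Given $(S,M_S)$, the rows $f_j=M_{j,S}$, $j\notin S$, are independent copies of $a/\sqrt n$ conditioned on $a\cdot u<0$. Up to their signs, they too are unconditioned.

We use two standard consequences of the Hanson–Wright inequality [9], Hoeffding's inequality and a net argument. Let $X$ have $k$ columns, with independent centered entries of variance $1/n$ and size $O(n^{-1/2})$. Let $Q$ and $Y$ be independent of $X$, where $Y$ has at most $k$ columns. Outside probability $n^{-Dk}$,
$$\Big\|X^TQX-\frac{\operatorname{tr}Q}nI\Big\|\le C_D\log n\,\frac{\sqrt k\|Q\|_{HS}+k\|Q\|}n,\qquad \|X^TY\|\le C_D\log n\sqrt{\frac kn}\,\|Y\|. \tag{1}$$
The failure probability permits a union bound over all choices of $O(k)$ indices. Similarly $\|M\|=O(1)$ is overwhelming, and $\|M_J\|\prec\sqrt{|J|/n}$ for all $J$.

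**Lemma A.2.** *Fix $T$ with $|T|\ge n/4$, or take $T=S$. For $n^{-1+2\eta}\le\epsilon\le1$, let $G=G_\epsilon=(\epsilon I-M_T)^{-1}$ and $\chi=\operatorname{tr}G/n$. With overwhelming probability $\chi\asymp1$, and $\|G_{JJ}-(\epsilon+\chi)^{-1}I\|=o(1)$ for all $|J|\le n^{1-\eta}\epsilon$.*

*Proof.* The matrix $G$ is normal, and
$$\|G\|\le1/\epsilon,\qquad G+G^T=2\epsilon G^TG,\qquad \|G\|_{HS}^2=n\chi/\epsilon. \tag{2}$$
Let $G^{(J)}$ be the resolvent with $J$ deleted, and let $X=M_{T\setminus J,J}$. Schur's formula gives $(G_{JJ})^{-1}=\epsilon I-M_J+X^TG^{(J)}X$. A rank bound gives $|\operatorname{tr}G-\operatorname{tr}G^{(J)}|\le2|J|/\epsilon$. By (1),
$$\big\|(G_{JJ})^{-1}-(\epsilon+\chi)I\big\|\prec(1+\chi)\sqrt{|J|/(n\epsilon)}.$$
Taking $|J|=1$ and averaging $G_{jj}$ shows first that $\chi\le2$, and then that $\chi$ is bounded below. The claim follows. ∎

Since $u_j^2\le\epsilon G_{jj}$, we obtain $p_j\prec1$ and $n\prec\Sigma\le n$.

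The next lemma excludes lattice structure, following the approach of [10].

**Lemma A.3.** *Fix $k$, and take $T$ as above. With overwhelming probability, every $v$ with $\|v\|\le n^{0.9}$ for which $A_Tv$ has at most $k$ nonzero entries satisfies*
$$\operatorname{dist}(v,\pi\mathbb Z^T)\ge c_0\min(\|v\|,n^{0.01}),$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Suppose $v$ fails, and let $\pi\ell$ be the nearest lattice point. Then $0<\|\ell\|\le n^{0.9}$. Outside some $k$ rows, $A_T\ell$ has norm at most $O(c_0)\sqrt n\min(\|\ell\|,n^{0.01})$. Put $s=\lceil n/\log^2n\rceil$.

There are $e^{o(n)}$ vectors $\ell$ with support smaller than $s$. For each of them, the entries of $A_T\ell$ outside the support are independent. By the Paley–Zygmund inequality, each has size at least $\|\ell\|/2$ with probability at least $3/16$. For small $c_0$, the norm bound thus has probability $e^{-\Omega(n)}$.

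For any other $\ell$, choose $s$ coordinates of its support. Condition on all matrix entries except those joining these coordinates to the rest. The remaining entries of $A_T\ell$ are independent. By the Erdős–Littlewood–Offord inequality, each takes any given value with probability at most $s^{-1/2}$. There are at most $(Cn^{0.4})^{|T|}$ choices of $\ell$ and $(Cn^{0.01})^{|T|}$ choices of its image. The union bound is $n^{(0.41-0.5+o(1))|T|}$. ∎

We combine this with the bound $|\mathbb Ee^{ia\cdot v}|\le\exp(-\frac12\operatorname{dist}(v,\pi\mathbb Z^T)^2)$. Let $\gamma$ be standard Gaussian measure.

**Lemma A.4.** *For every $\tau'>0$ there is $c>0$ such that the following is overwhelming. For all unit $v\perp u$ with $\|v\|_\infty\le n^{-\tau'}$, and all intervals $I,I'$ with $|I|\ge n^{-0.7}$,*
$$\mathbb P_a(a\cdot u\in I,\ a\cdot v\in I')=\gamma(I)\gamma(I')+O(n^{-c}|I|).$$

*Proof.* Assume $\tau'\le0.4$. Add independent Gaussians with standard deviations $n^{-0.8}$ and $n^{-c}$ to the two coordinates. In Fourier inversion, only frequencies $|\theta|\le n^{0.9}$ and $|\theta'|\le n^{2c}$ matter.

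For small $c$ and $|\theta|\ge n^{3c}$, Lemma A.3 puts $\theta u+\theta'v$ at distance at least $n^{2c}$ from the lattice. These frequencies are negligible. For the others, the characteristic function differs from the Gaussian one by
$$O\Big(\sum_j(\theta u_j+\theta'v_j)^4\Big)=O(n^{12c-2\tau'}).$$
So the smoothed densities differ uniformly by $O(n^{-c})$. Truncate both variables at $\log n$, remove the smoothing by enlarging or shrinking the intervals, and decrease $c$. ∎

**Lemma A.5.** *For $\rho\ge n^{-0.7}$, we have $\#\{j:p_j+q_j\le\rho\}\prec n\rho$.*

*Proof.* Off $S$, use conditional independence, Lemma A.4 and Chernoff's bound.

On $S$, work with $\tilde M=\tilde A/\sqrt n$ and assume $\rho<1$. Some $i\in S$ has $p_i\ge1$. Fix $i$, put $T=S\setminus\{i\}$, and let $a$ be column $i$ of $\tilde A$ on $T$. Then $\tilde u_T/\tilde u_i=-\tilde M_T^{-1}a/\sqrt n$.

Fix $k$ and a $k$-set $J\subset T$. Let $Y$ consist of the columns $J$ of $\tilde M_T^{-1}$, and let $V$ be their span. If $p_i\ge1$ and $p_j\le\rho$ on $J$, then $\|Y^Ta\|\le\sqrt{kn}\,\rho$. With $\epsilon=n^{-1+\eta}$, Lemma A.2 and (2) give $Y^TY\succeq(G^TG)_{JJ}\succeq cI/\epsilon$. Hence the projection $a_V$ has norm at most $\rho'=n^\eta\rho$. Now
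$$\mathbb P_a(\|a_V\|\le\rho')\le e^{1/2}\,\mathbb E_ae^{-\|a_V\|^2/2\rho'^2}\le C_k\rho'^k\int_V|\mathbb Ee^{ia\cdot v}|\,e^{-\rho'^2\|v\|^2/2}\,dv.$$
For $v\in V$, the vector $\tilde A_Tv$ is supported on $J$. So the integral is $O_k(1)$ by Lemma A.3. Summing over $i$ and $J$, the $k$th factorial moment of the count is $O_k(n(n\rho')^k)$. Apply Markov's inequality with $k$ large. ∎

## Appendix B: Nearly Optimal Strategies

Fix any $\tau>0$ and parameters
$$n^{-2/5}\le t\le n^{1/2-\tau},\qquad r=(t^2/n)^{1/3},\qquad K=O(1+t^2). \tag{3}$$
Then $r\ge n^{-3/5}$, $r/t\le n^{-1/5}$, and $K\le n^{1-c}r$ for some $c>0$. We will see that new moves of total size $t$ shift a typical coordinate of $p$ by at most about $r$.

Let $m_i=(a_{ij})_j/\sqrt n$, for $i\le K$, be as in assumption 1. Write $m(\xi)=\sum_i\xi_im_i$. From now on $G$ is the resolvent on $S$.

For a cutoff $E\in[r^{9/10},1]$, let $P$ be the spectral projection of $M_S$ onto eigenvalues of modulus at most $E$, extended by zero off $S$. Since $P\preceq E(G_E+G_E^T)$, we have $P_{jj}=O(E)$ and $\operatorname{rank}P=O(nE)$.

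Everything below holds for both choices $b(\xi)=m(\xi)$ and $b(\xi)=Pm(\xi)$. Define a matrix $\Lambda$ by
$$\Lambda(w_1,w_2,\xi)=w_1+M_{S,S^c}w_2-b(\xi)_S.$$

**Lemma B.1.** *For $r\le\epsilon\le r^{19/20}$, put $[w]=\|w\|+\|w\|_1/\sqrt{n\epsilon}$. For all $w,w'$,*
$$|w'^T\Lambda^TG\Lambda w|\prec[w'][w],\qquad \sqrt\epsilon\|G\Lambda w\|\prec[w],\qquad \|w\|\prec\sqrt\epsilon\|G\Lambda w\|+\frac{\|w\|_1}{\sqrt{n\epsilon}}.$$

*Proof.* Let $k=\lfloor n^{1-\eta}\epsilon\rfloor$. We claim that every principal submatrix of $\Lambda^TG\Lambda$ of order at most $2k$ is within $o(1)$ of a diagonal matrix with entries $\asymp1$.

For the block $G$, this is Lemma A.2. That lemma and (2) also show that any $2k$ columns of $G$ have norm $O(\epsilon^{-1/2})$. The second bound in (1) then handles the blocks with one factor of the identity. The remaining blocks follow from the first bound in (1), with $Q=G$ or $Q=GP$. Here $\operatorname{tr}G(I-P)\le(2\epsilon/E)\operatorname{tr}G_E=o(n)$. This proves the claim.

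As in [11], split $w$ into groups of $k$ coordinates in decreasing order of size. The norms of the groups after the first sum to at most $\|w\|_1/\sqrt k$. Apply the claim to the groups, using $\epsilon\|G\Lambda w\|^2=w^T\Lambda^TG\Lambda w$. ∎

Call $(x,\xi,\lambda)$ *feasible* if
$$x\ge0,\qquad \mathbf 1\cdot x=\Sigma,\qquad s:=\lambda\mathbf 1+b(\xi)-Mx\ge0.$$
Put $\delta=x-p$ and $w=(s_S,x_{S^c},\xi)$. Define the *gap* as
$$\mathcal E=p\cdot s+q\cdot x=\lambda\Sigma+b(\xi)\cdot p\ge0. \tag{4}$$
The equations on $S$ read
$$-M_S\delta_S=\Lambda w-\lambda\mathbf 1,\qquad\text{so}\qquad \delta_S=\epsilon G\delta_S+G\Lambda w-\lambda G\mathbf 1. \tag{5}$$

**Lemma B.2.** *Every feasible triple with $\mathcal E\le t^2$ satisfies*
$$\|\delta\|\prec\sqrt n\,r,\quad \|w\|_1\prec nr^2,\quad \|w\|\prec t,\quad |\lambda|\prec r^2,\quad \sup_{\|\alpha\|\le1}|b(\alpha)\cdot\delta|\prec t.$$
*For an arbitrary gap, the bounds hold after multiplication by $1+\mathcal E/t^2$.*

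*Proof.* Shrinking a triple toward $(p,0,0)$ preserves feasibility and scales $\delta,w,\lambda,\mathcal E$ linearly. This gives the last sentence.

Let $\Gamma=n^\eta$, and suppose that $\|\delta\|\le\Gamma\sqrt n\,r$ and $\|w\|_1\le\Gamma nr^2$. We will improve both bounds to $\prec$ with $\Gamma^{7/8}$ in place of $\Gamma$. Any triple violating one of them could be shrunk until both hold and one is an equality, which would be a contradiction.

*Step 1: the norms of $w$.* Since $b(e_i)\cdot p=m_i\cdot p\prec1$ for each basis vector $e_i$, (4) gives $|\lambda|\prec\Gamma r^2$. Use (5) and Lemma B.1 with $\epsilon=r$:
$$\|w\|\prec\sqrt r\|\delta\|+|\lambda|\sqrt{n/r}+\|w\|_1/\sqrt{nr}\prec\Gamma t.$$
The gap is $\sum_{j\le n}(p_j+q_j)w_j$, a sum of nonnegative terms. Split it according to whether $p_j+q_j\le\rho_0=\Gamma^{-1/2}r$. By Lemma A.5,
$$\|w\|_1\prec t^2/\rho_0+\sqrt{n\rho_0+K}\,\|w\|\prec\Gamma^{3/4}nr^2.$$

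*Step 2: nearly tight constraints.* Now take $\epsilon=\Gamma^{1/4}r$, $\rho=\Gamma^{1/2}r$ and $v=\epsilon G\delta_S$. By (5) and Lemma B.1,
$$\|\delta-v\|\prec\Gamma^{7/8}\sqrt n\,r. \tag{6}$$
Let $J=\{j\notin S:q_j\le\rho\}$. Lemma A.4 and Chernoff's bound give $|J|\asymp n\rho$. For $j\in J$, feasibility and (5) imply
$$f_j\cdot v\le\rho+|\lambda|+|b(\xi)_j|+|(M_{S^c}x_{S^c})_j|+|f_j\cdot G\Lambda w|+|\lambda|\,|f_j\cdot G\mathbf 1|.$$
Average over $J$. The third and fourth terms contribute $O(\|w\|/\sqrt{|J|})$. The fifth contributes $\prec[w]/\sqrt{n\epsilon}$, by Lemma B.1 with $w'$ a sign vector on $J$. For the last, Hoeffding's inequality gives $f_j\cdot G\mathbf 1\prec1/\epsilon$. Therefore
$$\frac1{|J|}\sum_{j\in J}(f_j\cdot v)^+\prec\Gamma^{7/8}r. \tag{7}$$

*Step 3: the norm of $\delta$.* We use the small-ball method [12]. Given $(S,M_S,J)$, the rows $f_j$, $j\in J$, are independent copies of $f=a/\sqrt n$ conditioned on $-\rho\le a\cdot u<0$. This event has polynomial probability, so (1) and (2) give $\|\epsilon G^Tf\|\prec\sqrt\epsilon$. The symmetrization, contraction and Khintchine–Kahane inequalities, applied to each fixed moment, yield
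$$\sup_{\|y\|\le1}\Big|\frac1{|J|}\sum_{j\in J}(f_j\cdot\epsilon Gy)^+-\mathbb E_f(f\cdot\epsilon Gy)^+\Big|\prec\sqrt{\epsilon/|J|}\asymp\Gamma^{-1/8}n^{-1/2}.$$
With (7), this gives $\mathbb E_f(f\cdot v)^+\prec\Gamma^{7/8}r$.

Write $v=\kappa u+v_\perp$ with $v_\perp\perp u$. Then $|\kappa f\cdot u|\le\Gamma r\rho\le r$. Lemma A.2 and (2) give $\|v_\perp\|_\infty\prec\sqrt\epsilon\|\delta\|$.

If $\|v_\perp\|\ge\sqrt n\,r$, the ratio $\|v_\perp\|_\infty/\|v_\perp\|$ is at most a negative power of $n$. Lemma A.4 then gives $\mathbb E_f(f\cdot v_\perp)^+\ge c\|v_\perp\|/\sqrt n$. In either case, $\|v_\perp\|\prec\Gamma^{7/8}\sqrt n\,r$.

By (6), the same bound holds for $\delta-\kappa u$. Since $\mathbf 1\cdot\delta=0$ and $\sqrt n\prec\mathbf 1\cdot u$, it also holds for $|\kappa|$, and hence for $\delta$. This completes the improvement. As $\eta$ is arbitrary, the first four bounds follow.

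*Step 4: the last bound.* Take $\epsilon=r$ and $\|\alpha\|\le1$. Lemma B.1 gives $\|G^Tb(\alpha)_S\|\prec r^{-1/2}$ and $b(\alpha)_S\cdot G\Lambda w\prec t$. So each of the three terms in (5) contributes $\prec t$ to $b(\alpha)\cdot\delta$. The coordinates outside $S$ contribute $O(\|w\|)$. ∎

## Appendix C: Equal Amounts of Dynamite Cancel

We first need a version of Lindeberg's replacement argument for Lipschitz functions.

**Lemma C.1.** *Let $F:\mathbb R^\ell\to\mathbb R$ be $1$-Lipschitz. Let vectors $v_i$ satisfy $\sum v_iv_i^T\preceq I$ and $\|v_i\|\le\sigma/4$. Let $a_i$ be independent, centered, of variance one and bounded by a constant, and let $g_i$ be independent standard Gaussians. Outside probability $2e^{-cy^2}$,*
$$\Big|F\Big(\sum a_iv_i\Big)-\mathbb EF\Big(\sum g_iv_i\Big)\Big|\le y+2\sigma\sqrt\ell+C\sigma^{-2}\Big(\sum\|v_i\|^4\Big)^{1/2}.$$

*Proof.* Let $Y$ be a standard Gaussian vector and put $F_\sigma(x)=\mathbb EF(x+\sigma Y)$. Then $|F_\sigma-F|\le\sigma\sqrt\ell$. Put $D_i(x)^2=\mathbb E(v_i\cdot\nabla F(x+\sigma Y))^2$, so that $\sum_iD_i(x)^2\le1$. Shifting the Gaussian gives
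$$\partial_sF_\sigma(x+sv_i)=\mathbb E\Big[v_i\cdot\nabla F(x+\sigma Y)\,e^{sv_i\cdot Y/\sigma-s^2\|v_i\|^2/2\sigma^2}\Big].$$
By Cauchy–Schwarz,
$$|\partial_sF_\sigma(x+sv_i)|\le D_i(x)e^{s^2/20},\qquad |\partial_s^3F_\sigma(x+sv_i)|\le C\sigma^{-2}\|v_i\|^2D_i(x)e^{s^2/20}.$$

By the first bound, the squares of the largest changes caused by altering one $a_i$ sum to $O(1)$ at every point. Under this condition, [13, Theorem 6.7] gives subgaussian tails for $\pm F_\sigma(\sum a_iv_i)$ about the mean.

To compare means, let $X_\theta$ be the sum in which each $a_i$ is independently replaced by $g_i$ with probability $\theta$. The derivative of $\mathbb EF_\sigma(X_\theta)$ is the sum over $i$ of the effects of one replacement. The first two moments match. So Taylor's formula and the second bound, centered at $X_\theta$, bound the $i$th effect by $C\sigma^{-2}\|v_i\|^2(\mathbb ED_i(X_\theta)^2)^{1/2}$. Sum by Cauchy–Schwarz and integrate over $\theta$. ∎

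For $x,y\ge0$ with $\mathbf 1\cdot x=\mathbf 1\cdot y=\Sigma$, define
$$\Phi(g,g')=\max_x\min_y\big[x^TMy+g\cdot(y-p)-g'\cdot(x-p)\big].$$
By the minimax theorem, $\Phi(g',g)=-\Phi(g,g')$.

**Proposition C.2.** *Under (3), for all $\|\xi\|=\|\zeta\|\le t$,*
$$\Phi(m(\xi),m(\zeta))\prec t^2r^{1/14}.$$

*Proof.* Take $E=r^{6/7}$.

*Step 1: saddle points have small gap.* Let $(x,y)$ be a saddle point for $(b(\xi),b(\zeta))$. Its optimality conditions give feasible triples $(x,\xi,\lambda)$ and $(y,\zeta,\lambda')$, with
$$\lambda\Sigma=y^TMx-b(\xi)\cdot y,\qquad \lambda'\Sigma=x^TMy-b(\zeta)\cdot x.$$
By (4), their gaps sum to
$$\mathcal E_*=-b(\xi)\cdot(y-p)-b(\zeta)\cdot(x-p).$$
Lemma B.2 at scale $n^\eta t$ gives $\mathcal E_*\prec n^\eta t^2+n^{-\eta}\mathcal E_*$. Hence $\mathcal E_*\prec t^2$, and all the bounds of that lemma apply, for both choices of $b$.

*Step 2: only small eigenvalues matter.* Let $B$ be the inverse of $M_S$ on the range of $I-P$, and zero on the range of $P$. Then $\operatorname{tr}B=0$ and $\|Bz\|\le\sqrt2\|G_Ez\|$ for every $z$. For any triple from Step 1, (5) gives
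$$(m(\alpha)-Pm(\alpha))\cdot\delta=m(\alpha)_{S^c}\cdot x_{S^c}-m(\alpha)_S^TB\Lambda w+\lambda\,m(\alpha)_S^TB\mathbf 1.$$
By (1) and Lemma A.2, any $K$ columns of the matrix with rows $(m_i)_S^TB\Lambda$ have norm $\prec\sqrt{K/(nE)}$. Any $K$ columns of the matrix with rows $m_i^T$ have norm $\prec\sqrt{K/n}$. Also $(m_i)_S^TB\mathbf 1\prec1/E$. Splitting $w$ into groups of $K$ coordinates, we get for $\|\alpha\|\le1$
$$(m(\alpha)-Pm(\alpha))\cdot\delta\prec\frac{\sqrt K\,t+nr^2}{\sqrt{nE}}+\frac{\sqrt K\,r^2}E\prec tr^{1/14}.$$
Evaluate both games at the maximizer of one and the minimizer of the other, and then reverse the roles. This gives
$$\Phi(m(\xi),m(\zeta))-\Phi(Pm(\xi),Pm(\zeta))\prec t^2r^{1/14}.$$

*Step 3: Gaussian symmetry.* Restrict both players in $\Phi$ to distance $R=n^\eta\sqrt n\,r$ from $p$, and call the result $\Phi_R$. It is antisymmetric and $\sqrt2R$-Lipschitz. By Step 1, it equals $\Phi$ at $(Pm(\xi),Pm(\zeta))$.

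Fix $A,\xi,\zeta$. If the $a_{ij}$ were Gaussian, this pair of vectors would be exchangeable, because $\|\xi\|=\|\zeta\|$. So $\Phi_R$ would have mean zero.

Apply Lemma C.1 with $v_{ij}=(\xi_iP_j,\zeta_iP_j)/(\sqrt2\,t)$, where $P_j$ is column $j$ of $P$. Here $\ell=O(nE)$, $\|v_{ij}\|^2=O(E)$ and $\sum\|v_{ij}\|^4=O(nE^2)$. Choose $\sigma=E^{1/6}$ and $y=\sqrt K\log n$. Then
$$|\Phi_R(Pm(\xi),Pm(\zeta))|\le Cn^\eta tr\big(\sqrt n\,E^{2/3}+\sqrt K\log n\big)\prec n^\eta t^2r^{1/14}.$$
The failure probability permits a union bound over an $n^{-10}$-net of the pairs $(\xi,\zeta)$. Lipschitz continuity extends the bound to all pairs. ∎

## Appendix D: Value and Usage

### D.1 A Two-Sided Estimate

Consider the game with $K$ new moves as in Section 2. Represent a strategy by $(x,\xi)$, where the old moves have weights $x$ with $\mathbf 1\cdot x=\Sigma$, and new move $i$ has weight $\xi_i/\sigma_i$. Let $\Sigma_\xi$ be the total weight. Put
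$$h_i=\frac{e_i\Sigma}{\sigma_i\sqrt n}=\frac{\mu_i\Sigma}{\sigma_i\sqrt n}+m_i\cdot p,\qquad V=\frac{\Sigma^2}{\sqrt n}\,\mathrm{val}.$$
The payoff of $(x,\xi)$ against $(y,\zeta)$, multiplied by $\Sigma_\xi\Sigma_\zeta/\sqrt n$, is
$$x^TMy+m(\xi)\cdot(y-p)-m(\zeta)\cdot(x-p)+h\cdot(\xi-\zeta)+\xi^TQ\zeta. \tag{8}$$
Here $Q_{il}$ is the payoff between new moves $i$ and $l$, divided by $\sigma_i\sigma_l\sqrt n$.

Write $h_{\mathcal R}^+$ and $h_{\mathcal C}^+$ for the restrictions of $h^+$, and define
$$\Delta=\|h_{\mathcal R}^+\|-\|h_{\mathcal C}^+\|,\qquad D_\xi=\|h_{\mathcal R}^+\|\|\xi\|-h\cdot\xi,\qquad D_\zeta=\|h_{\mathcal C}^+\|\|\zeta\|-h\cdot\zeta.$$
The quantity $D_\xi$ measures the failure of proportionality. When the norms below are nonzero,
$$D_\xi\ge\frac12\|h_{\mathcal R}^+\|\|\xi\|\,\left\|\frac\xi{\|\xi\|}-\frac{h_{\mathcal R}^+}{\|h_{\mathcal R}^+\|}\right\|^2. \tag{9}$$

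**Proposition D.1.** *Assume (3) and $\|h^+\|\le t$. All optimal strategies $(x,\xi)$ and $(y,\zeta)$ satisfy*
$$\|\xi\|+\|\zeta\|\prec t,\qquad \|x-p\|+\|y-p\|\prec\sqrt n\,r.$$
*If $h_{\mathcal R}^+$ and $h_{\mathcal C}^+$ are nonzero, then*
$$\Delta\|\zeta\|+D_\zeta-\mathrm{err}\le V\le\Delta\|\xi\|-D_\xi+\mathrm{err},\qquad \mathrm{err}\prec t^2(r^{1/14}+\|Q\|). \tag{10}$$

The exceptional events do not involve $\mu$ or $Q$, and $t$ can be rounded to a power of two. So all three may depend on the sample.

*Proof.* By symmetry assume $V\ge0$. Mix an optimal row strategy with any positive amount of the old equilibrium. The mixture $(x,\xi)$ loses to no old move, so it gives a feasible triple with
$$\mathcal E=h\cdot\xi\le t\|\xi\|.$$
Lemma B.2 at scale $n^\eta t$ gives $\|\xi\|\prec n^\eta t+n^{-\eta}\|\xi\|$, so $\|\xi\|\prec t$. This is uniform over the mixtures. Hence the optimal strategy itself has positive weight on old moves and obeys the same bound. Playing it against the old equilibrium gives $V\le h\cdot\xi\prec t^2$.

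A similar mixture for the column player concedes at most $\mathrm{val}$ to each old move. It gives a feasible triple with
$$\mathcal E=h\cdot\zeta+V\Sigma_\zeta/\Sigma\prec t^2+t\|\zeta\|,$$
where we used $\Sigma_\zeta-\Sigma=O(\sqrt K\|\zeta\|)$ and $t\sqrt K=O(nr)$. The same argument gives $\|\zeta\|\prec t$. Both gaps are now $\prec t^2$, and Lemma B.2 bounds $x-p$ and $y-p$.

Against the optimal $(y,\zeta)$, let the row player use
$$\xi'=\|\zeta\|\,h_{\mathcal R}^+/\|h_{\mathcal R}^+\|$$
together with a maximizer in $\Phi(m(\xi'),m(\zeta))$. By Proposition C.2, the expression (8) is at least $\|h_{\mathcal R}^+\|\|\zeta\|-h\cdot\zeta-\mathrm{err}$. By optimality, it is at most $V\Sigma_{\xi'}\Sigma_\zeta/\Sigma^2$, which differs from $V$ by $\prec t^2r$. This is the lower bound in (10). Exchanging the players gives the upper bound. ∎

### D.2 Proof of Theorem 4

By Lemma A.1, scores are nonzero. If $h_j<0$, then $u=u^{(j)}$ and $(Au)_j=h_j$. If $h_j>0$, then $j$ is played and $(Au)_j=0$. Hoeffding's inequality shows that $\max_j|h_j|\le\log n$ is overwhelming.

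*Deleting moves.* Delete a set $J$ of one or two moves, and let $\hat u$ be the resulting unit optimal strategy. Put $\hat h_j=\sum_kA_{jk}\hat u_k$ for $j\in J$. Apply Proposition D.1 with these moves as shared new moves and $t=\max(\|\hat h^+\|,n^{-2/5})$. It gives $\|u-\hat u\|\prec r$.

For $J=\{j,k\}$, adding back only $k$ likewise gives $\|u^{(j)}-\hat u\|\prec r$. This difference is independent of row $j$, so Hoeffding's inequality gives $h_j-\hat h_j\prec r$. Since $r\le n^{-1/5}t$,
$$\|u-\hat u\|+\sum_{j\in J}|h_j-\hat h_j|\prec n^{-1/5}\big(\|\hat h^+\|+n^{-2/5}\big). \tag{11}$$
It follows that (11) also holds with $(h_j)_{j\in J}$ in place of $\hat h$ on the right. The one-move case also gives
$$p_j+q_j\prec|h_j|+n^{-2/5}. \tag{12}$$

*Comparing two moves.* Suppose $h_j,h_k\ge n^{-0.35}$ are within a factor $n^{1/150}$ of each other. Then $t=\|\hat h\|$, and the gap is $\hat h\cdot\xi\le t\|\xi\|$. Write $\delta$ for the displacement of the remaining moves. Neither restored move earns a positive payoff, so
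$$\hat h_i\le|m_i\cdot\delta|+O(\|\xi\|/\sqrt n),\qquad i\in\{j,k\}.$$
Lemma B.2 at scale $n^{-\eta}t$ gives $t\prec n^{-\eta}t+n^\eta\|\xi\|$. Thus $t\prec\|\xi\|$.

Here $V=\Delta=0$ and $r\prec n^{-1/3}$. By (9) and (10), the angle between $\xi$ and $\hat h$ is $\prec n^{-1/84}$. The vector $\xi$ is proportional to $(p_j,p_k)$. Using (11), we conclude that
$$p_j/h_j=(1+o(1))\,p_k/h_k \tag{13}$$
for all such pairs simultaneously.

*Linking the scales.* Consider the intervals $I_l=[n^{-l/200},2n^{-l/200}]$ for $0\le l\le70$. Lemma A.4 gives $\mathbb P(h_j\in I_l)\sim\gamma(I_l)$. The variables $\hat h_j,\hat h_k$ are independent given $\hat u$, so (11) gives
$$\mathbb P(h_j,h_k\in I_l)\le(1+o(1))\gamma(I_l)^2.$$
By the second moment method, each $I_l$ contains a score with probability tending to one. Chaining (13) through these scores gives a common random $c_n$ such that $p_j=(1+o(1))c_nh_j$ whenever $h_j\ge n^{-0.35}$. All other moves have $p_j\prec n^{-0.35}$, by (12).

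Again by (11), any two scores converge jointly to independent standard normals, and they have subgaussian tails. Hence, in probability,
$$n^{-1}\sum_j(h_j^+)^2\to\tfrac12,\qquad n^{-1}\sum_jh_j^+\to(2\pi)^{-1/2}.$$
Since $\sum p_j^2=n$, we get $c_n\to\sqrt2$ and $\Sigma/n\to1/\sqrt\pi$. ∎

### D.3 Proof of Theorem 1

Choose optimal strategies for both players. The Dynamites have $\|h\|=O_P(H)$. So Proposition D.1 gives $\|x-p\|+\|y-p\|=o_P(\sqrt n)$, and both Dynamite weight vectors have norm at most $n^{\eta/4}H$ with probability tending to one.

We now use old moves to calibrate the new ones. Independently choose a uniform set $\mathcal B$ of $L=\lceil n^\eta H^2\rceil$ old moves. Regard them as shared new moves added to the remaining tournament. The game and the chosen strategies do not change. Denote quantities in this second description by hats, and include $\mathcal B$ in both players' sets of new moves.

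Since $p_j\prec1$, $\|p\|^2=n$ and $\|x-p\|^2=o_P(n)$, random sampling gives
$$\sum_{j\in\mathcal B}x_j^2=(1+o_P(1))L,\qquad \sum_{j\in\mathcal B}x_j=O_P(L).$$
The same holds for $y$. Theorem 4 gives $\hat\Sigma/\Sigma\to1$, so the change of normalization is asymptotically trivial. Therefore
$$\|\hat\xi\|,\ \|\hat\zeta\|=(1+o_P(1))\sqrt L.$$
Given the remaining tournament, the $\hat h_j$ for $j\in\mathcal B$ are independent, symmetric and subgaussian, with variance one. Hence
$$\|\hat h_{\mathcal R}^+\|,\ \|\hat h_{\mathcal C}^+\|=(1+o_P(1))\sqrt{L/2}.$$
Proposition D.1, applied with only $\mathcal B$ added, gives $\|u-\hat u\|=o_P(1)$. This difference is independent of the Dynamites' $a_{ij}$. So on the Dynamite coordinates, $\|\hat h-h\|=o_P(H)$.

Apply (10) with $t=2\sqrt L$. Assumptions 1–3 and the standard norm bound for bounded random matrices give $\|\hat Q\|\prec n^{-\tau/2}$. Thus $\mathrm{err}=o_P(H^2)$ if $\eta$ is small enough in terms of $\tau$.

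Let $W=\sum_{\mathcal R}(h_i^+)^2-\sum_{\mathcal C}(h_i^+)^2$, with the sums over Dynamites only. The shared moves cancel in the difference of squared norms, so
$$\hat\Delta=\frac{W+o_P(H^2)}{\|\hat h_{\mathcal R}^+\|+\|\hat h_{\mathcal C}^+\|}=\frac{W+o_P(H^2)}{\sqrt{2L}}.$$
Both $\hat\Delta\|\hat\xi\|$ and $\hat\Delta\|\hat\zeta\|$ therefore equal $W/\sqrt2+o_P(H^2)$. The two defects in (10) are nonnegative, so
$$\hat V=W/\sqrt2+o_P(H^2),\qquad D_{\hat\xi}+D_{\hat\zeta}=o_P(H^2).$$
By (9), the Dynamite coordinates of $\hat\xi$ are within $o_P(H)$ of $\sqrt2\,h_{\mathcal R}^+$ in norm, and similarly for $\hat\zeta$.

Finally, substitute $h_i=e_i\Sigma/(\sigma_i\sqrt n)$, $\mathrm{val}=(1+o_P(1))\hat V\sqrt n/\Sigma^2$ and $\omega_i=(1+o_P(1))\hat\xi_i/(\sigma_i\Sigma)$. Since $\Sigma\asymp n$, both assertions follow. ∎

### D.4 Proof of Corollary 3

An ordinary move with payoff vector $a$ has $\sqrt n\,e=(n/\Sigma)\,a\cdot u$, which converges in law to $\sqrt\pi Z$. Theorem 1 gives (a), and with the law of large numbers it gives (b).

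For (c), the standardized score $Z_i$ and the standardized number of wins $Y_i$ are asymptotically jointly normal, with correlation $\lim\Sigma/n=1/\sqrt\pi$. The value is exactly zero if both edges are negative. So by Theorem 1, the required limit is
$$2\,\mathbb P(Z_1-Z_2>0,\ Z_1>0,\ Y_2-Y_1>0).$$
The three correlations are $1/\sqrt2$, $-1/\sqrt\pi$ and $-1/\sqrt{2\pi}$. Use the trivariate normal orthant probability $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin\rho_{ij}$. ∎

## Appendix E: Counting Unplayable Moves

We prove Theorem 5. Relative to fair coins, the density of the Dynamite row has second moment $(1+\mu^2)^n=O(1)$. So it suffices to treat $\mu=0$, when the enlarged game is itself a random tournament.

Index Dynamite by $0$. Let $u,u'$ be the unit optimal strategies before and after its addition, and let $h_j,h_j'$ be the scores. Put $Z_0=h_0'$ and $\theta=\theta_n=\|u-u'\|$. An old move *switches* if $h_jh_j'<0$.

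Proposition D.1 gives $\theta\prec n^{-1/3}$, and the same bound holds after deleting $j$. Hoeffding's inequality then gives $h_j-h_j'\prec n^{-1/3}$. So both scores of a switching move are $\prec n^{-1/3}$. By (11), deleting one or two moves with such small scores changes $u,u',\theta$ and those moves' scores by $\prec n^{-8/15}$. Consequently, a switching move satisfies
$$|h_j|+|h_j'|\prec\theta+n^{-8/15}.$$
By (12) and Lemma A.5, the number of switching moves is $\prec n(\theta+n^{-2/5})$.

*An identity.* Skew-symmetry gives $u'^TAu=-u^TAu'$ in the enlarged game. This reads
$$u_0'Z_0=\sum_{j\ge1}\big(u_j'h_j^-+u_j(h_j')^-\big).$$
Only switching moves contribute. Insert Theorem 4 on both sides. After multiplication by $\sqrt n$, its additive errors total $\prec n^{-0.34}n^{2/3}n^{-1/3}=o(1)$. Thus
$$(Z_0^+)^2=(1+o_P(1))\sum_{j\ge1}\big(h_j^+(h_j')^-+h_j^-(h_j')^+\big)+o_P(1). \tag{14}$$
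On the event $\theta\le n^{-0.34}$, the sum is $o_P(1)$ and the number of switches is $o_P(n^{2/3})$. The asserted formula holds there. It remains to treat larger $\theta$.

*A law of large numbers.* Let $\phi(s,s')$ be one of
$$\mathbf 1_{s>0>s'},\qquad \mathbf 1_{s'>0>s},\qquad s^+(s')^-+s^-(s')^+.$$
With $Z$ standard normal, put
$$X=\frac1{n\theta}\sum_{j\ge1}\phi\Big(\frac{h_j}\theta,\frac{h_j'}\theta\Big),\qquad \bar\phi=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\mathbb E\,\phi(s,s+Z)\,ds.$$
The three values of $\bar\phi$ are $1/(2\pi)$, $1/(2\pi)$ and $1/(3\pi)$. Let $\kappa$ be $0$ below $n^{-0.34}/2$, be $1$ above $n^{-0.34}$, and be linear in between. We claim that
$$\mathbb E[\kappa(\theta_n)X^l]=\bar\phi^{\,l}\,\mathbb E\kappa(\theta_{n-l})+o(1),\qquad l=1,2. \tag{15}$$

Expand $X^l$. The diagonal terms for $l=2$ total $\prec n^{2/3}/n^{1.32}=o(1)$. For a term with distinct indices, delete those $l$ moves and use hats for the resulting quantities.

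If the original term or its hatted version is nonzero, the scores involved are $\prec n^{-1/3}$. By (11), deletion then perturbs $\kappa(\theta)$, $\hat\theta/\theta$ and the arguments of $\phi$ by at most $n^{-0.1}$. So we may bound the term above and below using the supremum and infimum of $\phi$ on neighborhoods of that size.

Given $\hat u,\hat u'$, the deleted rows are independent. Let $v$ be the normalized component of $\hat u'-\hat u$ that is orthogonal to $\hat u$ and to coordinate $0$. Then $\|v\|_\infty\prec n^{-0.16}$, and for each deleted row $a$,
$$\frac{\hat h_j}{\hat\theta}=\frac{a\cdot\hat u}{\hat\theta},\qquad \frac{\hat h_j'-\hat h_j}{\hat\theta}=a\cdot v+O(n^{-0.1})$$
with overwhelming probability. Also $|a\cdot v|\le\log n$ is overwhelming, and $\phi(s,s')$ vanishes unless $|s|\le|s'-s|$.

Tile the relevant range of these two variables by squares of side $n^{-c'}$, where $c'$ is much smaller than the constant in Lemma A.4. That lemma shows that the conditional mean of each factor $\phi/\hat\theta$ is $\bar\phi+o(1)$, for both the upper and lower versions. Conditional independence now proves (15).

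Next, consider the event that $j$ is unused in both games. On this event, deleting $j$ leaves $\theta$ unchanged. Given the games without $j$, the event has probability $1/2+o(1)$, outside a negligible set of such games. By Lemma A.1 and the bound on switches, the fraction of moves for which it occurs is also $1/2+o_P(1)$. Averaging over $j$ gives
$$\mathbb E\kappa(\theta_n)=\mathbb E\kappa(\theta_{n-1})+o(1).$$
Together with (15), this shows that $\mathbb E[\kappa(\theta)(X-\bar\phi)^2]\to0$.

*Conclusion.* On the event $\theta\ge n^{-0.34}$, the numbers of moves that leave and enter are each $(1+o_P(1))\,n\theta/(2\pi)$. Equation (14) becomes
$$(Z_0^+)^2=(1+o_P(1))\,\frac{n\theta^3}{3\pi}+o_P(1).$$
Each count is therefore
$$\frac{n^{2/3}}{2\pi}\big(3\pi(Z_0^+)^2\big)^{1/3}+o_P(n^{2/3}).$$
Theorem 4 gives $\sqrt n\,e=(\sqrt\pi+o_P(1))Z_0$, and $Z_0$ converges in law to a standard normal when $\mu=0$. Both assertions follow. ∎
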